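# Generic finiteness of Toland's critical points and convergence of the proximal D.C. algorithm for elliptic problems with discontinuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a smooth bounded domain, and let $\beta$ be a maximal monotone graph on $\mathbf R$ with at most linear growth, whose jumps may be dense. We prove a Sard–Smale theorem for the Dirichlet problem $-\Delta u\in\beta(u)+k$. Fix $0<\alpha<1$, and consider the loads $k=-\Delta\psi$ with $\psi$ in the little Hölder space $C^{1,\alpha}$, vanishing on $\partial\Omega$. For almost every such load, in the sense of prevalence, all solutions are nondegenerate and bounded sets contain only finitely many of them. For the same loads, every solution is a limit of critical points of the regularized D.C. functions, and every bounded sequence generated by the proximal D.C. algorithm converges. The rate is geometric without regularization and $O(1/n)$ with the Yosida regularization. Generic nondegeneracy is false for $\alpha=1$. For bounded loads and a class of coercive problems in which $\beta$ may depend on $x$, we show that the Yosida iteration from a given initial point converges for all but countably many of the loads $k+t$, $t\in\mathbf R$.

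**Keywords:** D.C. functions, Toland's critical point, discontinuous nonlinearity, Sard–Smale theorem, prevalence, proximal algorithm.

## 1. Introduction

This work concerns the solutions of

$$-\Delta u\in\beta(u)+k\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega),\tag{P}$$

where $\beta=\partial j$ is the subdifferential of a convex function. They are the critical points, in the sense of Toland (1978), of the D.C. function $f=g-h$ on $L^2(\Omega)$ given by

$$g(u)=\tfrac12\int_\Omega|\nabla u|^2dx-\langle k,u\rangle\quad(+\infty\text{ outside }H^1_0),\qquad h(u)=\int_\Omega j(u)\,dx.$$

Yassine, Alaa and Elhilali Alaoui (2001) compute them by a proximal algorithm in which $j$ is replaced at step $n$ by an approximation $j_n$. They give conditions under which limits of critical points are critical. Their Theorem 5.1 identifies the limit of the iterates when convergence is assumed, and their Theorem 6.1 provides a convergent subsequence for (P). Three questions remain. Does the whole sequence converge, and how fast? Is every critical point a limit of critical points of the approximations? Does the limit solve an equation, or only an inclusion?

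For $\beta$ of class $C^1$, the theorem of Smale (1965) makes all solutions nondegenerate for generic data, which settles such questions; see Saut and Temam (1979), and Shannon (2006) for transversality of Lipschitz maps. When $\beta$ jumps, the operator $u\mapsto\beta(u)$ is not even continuous. Solutions can be constant on sets of positive measure, and their free boundaries can be singular, Andersson and Weiss (2006). The classical theory gives existence and multiplicity of solutions, and conditions under which they solve the equation; see Stuart and Toland (1980), Chang (1981), Ambrosetti and Badiale (1989). We know of no generic finiteness theorem for such problems in dimension $N\ge2$.

Convergence of whole sequences of D.C. iterates is usually derived from a Łojasiewicz inequality, as in Le Thi, Huynh and Pham Dinh (2018) and Banert and Boţ (2019). Tao (2026b) follows this route for a method with variable smoothing, and the preprint arXiv:2612.21713 does so for a thresholding scheme near local minimizers. Without such an inequality, related methods and flows can fail to converge; see Tao (2026a), Poláčik and Simondon (2002).

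We answer the three questions for $N\ge2$, for every $\beta$ that is independent of $x$ and grows at most linearly, and for almost every load with a $C^{1,\alpha}$ potential, $0<\alpha<1$ (Theorems 4.3, 4.4 and 5.2). These loads are distributions, but $\alpha$ may be as close to $1$ as we wish.

The starting point is that a solution has the form $u=\psi+v$, where $v$ is smoother than the potential $\psi$. We show that no such $v$ can make a level set of a typical $\psi$ very singular. As a result, the map $v\mapsto(-\Delta)^{-1}\beta(\psi+v)$ becomes differentiable, for all $\beta$ at once.

The principle that an irregular translation smooths a nonlinearity comes from regularization by noise for ordinary differential equations: Davie (2007), Catellier and Gubinelli (2016) and, in terms of prevalence, Galeati and Gubinelli (2022). Our moment estimate uses the idea of local nondeterminism of Berman (1973) and Pitt (1978), applied to the pair formed by a function and its gradient.

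Section 2 contains preliminary results. Section 3 establishes the estimate on level sets. Section 4 treats the critical points and Section 5 the algorithm. Section 6 deals with bounded loads.

## 2. Preliminary results

Throughout, $\Omega\subset\mathbf R^N$, $N\ge2$, is a bounded $C^\infty$ domain and $d(x)=\operatorname{dist}(x,\partial\Omega)$. We write $\|\cdot\|$ for the supremum norm and $X$ for the space of continuous functions on $\overline\Omega$ vanishing on $\partial\Omega$. The Dirichlet eigenfunctions of $-\Delta$ are $e_1,e_2,\dots$, and $\lambda_1$ is the first eigenvalue. For a fixed step $\lambda>0$ we put

$$G=(-\Delta)^{-1},\qquad R=(\lambda^{-1}-\Delta)^{-1}.$$

Until Section 6, $j$ and $j_n$ are convex functions from $\mathbf R$ to $\mathbf R$, with $\beta=\partial j$ and $\beta_n=\partial j_n$. We assume that, for some $a,b\ge0$,

$$j_n\to j\ \text{ pointwise},\qquad |p|\le a|r|+b\ \text{ whenever }p\in\beta(r)\cup\beta_n(r).\tag{1}$$

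We call $(\mathrm P_n)$ the problem (P) with $\beta_n$ in place of $\beta$. The error of approximation is

$$\varepsilon_n(M)=\sup\{\operatorname{dist}((r,p),\operatorname{graph}\beta):\ |r|\le M,\ p\in\beta_n(r)\}.$$

It tends to $0$, since $j_n\to j$ locally uniformly and the subgradient inequality passes to the limit. The Yosida approximation $j_n(r)=\min_\rho\{j(\rho)+\frac n2|r-\rho|^2\}$ satisfies (1) and $\beta_n(r)\in\beta(r-\beta_n(r)/n)$. In that case $\varepsilon_n(M)=O(1/n)$.

Given $\alpha\in(0,1)$, we fix exponents such that

$$\alpha<\gamma<1,\qquad s:=1+\alpha<\sigma<\kappa<\min\{2,\,1+3\alpha\}.\tag{2}$$

In particular $\kappa<N$ and $\kappa<s+N\alpha$. Let $B_A$ be the closed ball of radius $A$ in $C^{1,\gamma}(\overline\Omega)$, with no boundary condition. It is compact in $C^1(\overline\Omega)$, so uniform convergence and $C^1$ convergence agree on it.

**DEFINITION 2.1**

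1. *$Y_\alpha$ is the closure in $C^{1,\alpha}(\overline\Omega)$ of the smooth functions vanishing on $\partial\Omega$. A load is a distribution $k=-\Delta\psi$ with $\psi\in Y_\alpha$, and $\psi$ is its potential.*
2. *A property holds for almost every load if it defines a universally measurable set $\mathcal G\subset Y_\alpha$ and there is a random element $\Xi$ of $Y_\alpha$ such that, for every $\psi_0\in Y_\alpha$, one has $\psi_0+\Xi\in\mathcal G$ almost surely.*

This is the notion of Christensen (1972) and of Hunt, Sauer and Yorke (1992). Such sets $\mathcal G$ are dense, and the notion is stable under countable intersections. Every $k\in L^q(\Omega)$ with $q>N/(1-\alpha)$ is a load.

The algorithm of Yassine, Alaa and Elhilali Alaoui (2001) is

$$u_1\in L^2(\Omega),\qquad p_n\in\beta_n(u_n)\ \text{a.e.},\qquad u_{n+1}=\operatorname{prox}_{\lambda g}(u_n+\lambda p_n),\tag{ALG}$$

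with arbitrary measurable selections $p_n$. Write $u=\psi+v$ and $u_n=\psi+v_n$. Then (P) and (ALG) become, respectively,

$$v=Gp\ \text{ with }p\in\beta(\psi+v),\qquad\qquad v_{n+1}=R(\lambda^{-1}v_n+p_n).\tag{3}$$

**LEMMA 2.2** *Fix a load. If a family of solutions of (P) or of the problems $(\mathrm P_n)$ is bounded in $L^2$, the corresponding functions $v$ lie in some $B_A$. If a sequence generated by (ALG) is bounded in $L^2$, then $v_n\in B_A$ for some $A$ and all large $n$. Boundedness in $L^2$ is automatic in both cases when $a<\lambda_1$.*

**Proof.** The operators $G$ and $R$ map $L^q$ into $L^{q'}$ when $1/q-1/q'\le1/N$, and $L^\infty$ into $C^{1,\gamma}$. By (1) and (3), finitely many applications of these facts give the first two assertions. The last one holds because $G$ and $R$ have norms $\lambda_1^{-1}$ and $(\lambda^{-1}+\lambda_1)^{-1}$ on $L^2$. ■

The derivative of $\beta(u)$ will be a measure, possibly of infinite mass near $\partial\Omega$.

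**DEFINITION 2.3** *An interior cube is a half-open dyadic cube $Q\subset\Omega$ of side $r\le1$ with $\operatorname{dist}(Q,\partial\Omega)\ge r$. We denote by $\mathcal M$ the space of Radon measures $\nu$ on $\Omega$ such that*

$$[\nu]:=\sup\{r^{\sigma-N}|\nu|(Q):\ Q\text{ an interior cube of side }r\}<\infty.$$

Bounded functions belong to $\mathcal M$, with $[p]\le\|p\|$. Vague convergence means convergence against functions in $C_c(\Omega)$.

**PROPOSITION 2.4**

1. *$G$ and $R$ are compact operators from $\mathcal M$ to $X$.*
2. *For every $\eta>0$ there are $m$ and a linear operator $P:L^\infty\to\operatorname{span}(e_1,\dots,e_m)$, commuting with $G$ and of norm at most $2$ on $L^\infty$, such that $\|(I-P)G\nu\|\le\eta[\nu]$ for all $\nu\in\mathcal M$.*
3. *If $[\nu_n]$ is bounded and $\nu_n\to0$ vaguely, then $G\nu_n\to0$ and $R\nu_n\to0$ in $X$.*

**Proof.** Let $B$ be a ball of radius $\rho\le1$, and let $\rho'\le\rho$. The layer $B\cap\{\rho'\le d<2\rho'\}$ is covered by $C(\rho/\rho')^{N-1}$ interior cubes of side comparable to $\rho'$. The set $B\cap\{d\ge\rho\}$ is covered by $C$ interior cubes of side comparable to $\rho$. Since $\sigma<2$, summation over dyadic layers gives

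$$\int_{B\cap\Omega}\min(1,d/\rho)\,\mathrm d|\nu|\le C[\nu]\rho^{N-\sigma},\qquad\int_{\{d<\rho\}}d\ \mathrm d|\nu|\le C[\nu]\rho^{2-\sigma}.\tag{4}$$

For $0<t\le1$, the Dirichlet heat kernel is at most

$$Ct^{-N/2}\min\big(1,d(y)/\sqrt t\,\big)\,e^{-|x-y|^2/(Ct)};$$

see Davies (1989), Section 4.6. Using (4) with $\rho=\sqrt t$, we get $\|e^{t\Delta}|\nu|\|\le C[\nu]t^{-\sigma/2}$ for $t\le1$. For $t\ge1$ the decay is exponential. Hence $G\nu=\int_0^\infty e^{t\Delta}\nu\,dt$ belongs to $X$, and

$$\|G\nu\|\le C[\nu],\qquad\|(I-e^{\tau\Delta})G\nu\|\le C\tau^{1-\sigma/2}[\nu].$$

Let $\Pi_m$ be the spectral projection on $\operatorname{span}(e_1,\dots,e_m)$. For fixed $\tau$, $\Pi_me^{\tau\Delta}\to e^{\tau\Delta}$ in the operator norm of $L^\infty$. Taking $P=\Pi_me^{\tau\Delta}$, with $\tau$ small and then $m$ large, proves 2. and the compactness of $G$.

In 3., for smooth $\varphi$ we have $|G\varphi|\le Cd$. By (4), $\int\varphi\,G\nu_n\,dx=\int G\varphi\,\mathrm d\nu_n\to0$, and compactness gives $G\nu_n\to0$ in $X$. The assertions on $R$ follow from $R\nu=G\nu-\lambda^{-1}R(G\nu)$. ■

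## 3. Level sets

Nothing in this section depends on $\beta$. For $\varphi\in C^1(\overline\Omega)$ we put

$$D_A(\varphi,\ell)=\{y\in\Omega:\ |\varphi(y)|<A\ell^{s},\ |\nabla\varphi(y)|<A\ell^{\alpha}\}.$$

**DEFINITION 3.1**

1. *A dyadic cube of side $\ell$ is $A$-flat for $\varphi$ if it meets $D_A(\varphi,\ell)$.*
2. *A potential $\psi\in Y_\alpha$ is admissible if for every $A\ge1$ there is $C$ with the following property. For every $v\in B_A$, every interior cube $Q$ of side $r$ and every dyadic $\ell\le r$, the number of subcubes of $Q$ of side $\ell$ that are $A$-flat for $\psi+v$ is at most*

$$C\,\ell^{\,s-\sigma}(r/\ell)^{N-\kappa}.\tag{5}$$

For fixed $A$ and $C$ this is a closed condition on $\psi$, so the admissible potentials form a Borel set. Adding an element of $Y_\alpha\cap C^{1,\gamma}$ preserves admissibility.

We now define a random potential. Choose $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on $B(0,1)$. For $m\ge1$, let $Z_m$ be a maximal $2^{-m}$-separated subset of $\{x\in\Omega:d(x)\ge2^{2-m}\}$. Put

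$$\Psi(x)=\sum_{m\ge1}\frac{2^{-ms}}{m^2}\sum_{z\in Z_m}\chi\big(2^m(x-z)\big)\big(\xi_{m,z}+2^m\eta_{m,z}\cdot(x-z)\big),$$

where the pairs $(\xi_{m,z},\eta_{m,z})$ are independent and uniformly distributed in $[-1,1]^{N+1}$. For each $m$ the supports have bounded overlap, so the $m$-th term has $C^{1,\alpha}$ norm at most $Cm^{-2}$. Thus $\Psi\in Y_\alpha$.

**PROPOSITION 3.2** *For every $\psi_0\in Y_\alpha$, the potential $\psi=\psi_0+\Psi$ is almost surely admissible.*

**Proof.** Write $\Lambda=\Lambda(\ell)=\log(4/\ell)$.

*Step 1: one perturbation.* Fix $A$ and a deterministic function $\varphi\in C^1(\overline\Omega)$, and put $D=D_A(\varphi+\Psi,\ell)$. Let $y\in\Omega$ and $0<\rho\le\min(1,d(y))$. Choose $m$ with $2^{-m}\le\rho/4<2^{1-m}$, and then $z\in Z_m$ with $|y-z|<2^{-m}$.

The term of index $(m,z)$ is compactly supported in $B(y,\rho)$ and is affine near $y$. The linear map sending $(\xi_{m,z},\eta_{m,z})$ to the value and gradient of this term at $y$ has determinant $m^{-2N-2}2^{-m(s+N\alpha)}$. Conditionally on all other coefficients, the probability that $y\in D$ is therefore at most

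$$\min\big\{1,\ Cm^{2N+2}(\ell/\rho)^{s+N\alpha}\big\}\le C\Lambda^{2N+2}(\ell/\rho)^{\kappa}.\tag{6}$$

Let $Q$ be an interior cube of side $L\ge\ell$, and let $y_1,\dots,y_n$ be distinct points of $Q$. Put

$$\rho_i=\min\{L,\ |y_i-y_1|,\dots,|y_i-y_{i-1}|\}.$$

The coefficients used in (6) for $(y_i,\rho_i)$ do not affect the event $y_1,\dots,y_{i-1}\in D$. By induction,

$$\mathbb P(y_1,\dots,y_n\in D)\le\prod_{i=1}^nC\Lambda^{2N+2}(\ell/\rho_i)^\kappa.$$

Since $\kappa<N$, we have $\int_Q\rho_i^{-\kappa}dy_i\le C\,i\,L^{N-\kappa}$. Integrating successively in $y_n,\dots,y_1$ gives

$$\mathbb E\,|D\cap Q|^n\le n!\,W^n,\qquad W=C_1\Lambda^{2N+2}L^{N-\kappa}\ell^\kappa,$$

with $C_1$ independent of $\varphi$ and $n$. Hence $\mathbb E\exp(|D\cap Q|/(2W))\le2$, and

$$\mathbb P\big(|D\cap Q|>2\Lambda^2W\big)\le2e^{-\Lambda^2}.\tag{7}$$

*Step 2: all affine perturbations.* For each dyadic $\ell$, take an $\ell^2$-net in a fixed bounded set of affine functions $\pi$. Apply (7) to $\varphi=\psi_0+\pi$, for all $\pi$ in the net and all interior cubes of side at least $\ell$. The number of events is polynomial in $1/\ell$, so the sum of their probabilities over all dyadic $\ell$ is finite. Replacing an affine function by the nearest point of the net only enlarges $A$, because $\ell^2\le\ell^s$.

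By the Borel–Cantelli lemma, almost surely, for every integer $A'$ there is $C$ such that

$$|D_{A'}(\psi+\pi,\ell)\cap Q|\le C\Lambda(\ell)^{2N+4}L^{N-\kappa}\ell^\kappa.\tag{8}$$

This holds for all affine $\pi$ with coefficients bounded by $A'$, all interior cubes $Q$ of side $L$, and all dyadic $\ell\le L$. We fix such a realization.

*Step 3: all perturbations in $B_A$.* Put $q=(1+\gamma)/(1+\alpha)$, so that $1<q\le\gamma/\alpha$. Let $v\in B_A$, let $Q'$ be an interior cube of side $L$, and let $\ell'$ be dyadic with $L^q\le\ell'\le L$. Let $\pi$ be the first-order Taylor polynomial of $v$ at the centre of $Q'$. On $Q'$,

$$|v-\pi|\le CL^{1+\gamma}\le C(\ell')^s,\qquad|\nabla v-\nabla\pi|\le CL^\gamma\le C(\ell')^\alpha.$$

Moreover, $\psi+v$ is bounded in $C^{1,\alpha}$. So every subcube of $Q'$ of side $\ell'$ that is $A$-flat for $\psi+v$ is contained in $D_{A'}(\psi+\pi,\ell')$, where $A'$ depends only on $A$ and $\psi$. By (8), the number of these subcubes is at most

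$$C\Lambda(\ell')^{2N+4}(L/\ell')^{N-\kappa}.\tag{9}$$

Now let $Q$ have side $r=2^{-m_0}$, and let $\ell=2^{-M}$. We may assume that $M$ is large, since (5) is trivial for bounded $M$. Put $\eta=(\sigma-s)/(2\kappa)$ and

$$m_1=\max\{m_0,\lceil\eta M\rceil\},\qquad m_{i+1}=\min\{M,\ m_i+\lfloor(q-1)\eta M\rfloor\},\qquad L_i=2^{-m_i}.$$

Then $L_{i+1}\ge L_i^q$ for $i\ge1$, and $L_i=\ell$ after a number of steps bounded independently of $r$ and $\ell$. The total number of subcubes of $Q$ of side $L_1$ is

$$(r/L_1)^N\le C\ell^{-(\sigma-s)/2}(r/L_1)^{N-\kappa}.$$

Every dyadic ancestor of an $A$-flat cube is $A$-flat. Applying (9) at each step, we find that the number of $A$-flat subcubes of side $\ell$ is at most

$$C\Lambda(\ell)^{C}\,\ell^{-(\sigma-s)/2}(r/\ell)^{N-\kappa}.$$

This implies (5). ■

For $u\in C^1(\overline\Omega)$ and $c\in\mathbf R$, let $\mu_{u,c}$ be the measure $|\nabla u|^{-1}\mathcal H^{N-1}$ on the hypersurface $\{x\in\Omega:\ u=c,\ \nabla u\ne0\}$.

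**PROPOSITION 3.3** *Let $\psi$ be admissible and $A\ge1$. There is $C$ such that the following holds for every $u=\psi+v$ with $v\in B_A$. The set $\{\nabla u=0\}$ has measure zero and, for every $c\in\mathbf R$, every interior cube $Q$ of side $r$ and every dyadic $\ell\le r$,*

$$\mu_{u,c}\big(Q\cap\{|\nabla u|<\ell^\alpha\}\big)\le Cr^{N-\kappa}\ell^{\kappa-\sigma},\qquad\mu_{u,c}(Q)\le Cr^{N-\sigma}.\tag{10}$$

**Proof.** Only a bounded range of levels $c$ matters. We may therefore apply (5) to $u-c$, after enlarging $A$.

A cube of side $\ell$ containing a critical point of $u$ is flat for $u-c$, for one of $O(\ell^{-s})$ levels $c\in\ell^s\mathbf Z$. By (5), the critical points in $Q$ form a set of measure $O(\ell^{\kappa-\sigma})$. Letting $\ell\to0$ proves the first assertion.

Since $\nabla u$ is bounded in $C^{0,\alpha}$, there is a dyadic $\theta\in(0,1)$, independent of $v$, with the following property. If a cube $Q'\subset Q$ of side $\theta\ell$ contains a point where $|\nabla u|\ge\ell^\alpha$, then some partial derivative satisfies $|\partial_iu|\ge\ell^\alpha/(2\sqrt N)$ throughout $Q'$. The set $\{u=c\}\cap Q'$ is then a graph over the remaining variables $x'$, and $\mu_{u,c}=dx'/|\partial_iu|$ on this graph. Thus

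$$\mu_{u,c}(Q')\le C\ell^{N-s}.\tag{11}$$

A cube of side $\theta\ell$ meeting $\{u=c,\ \ell^\alpha\le|\nabla u|<(2\ell)^\alpha\}$ is $(2/\theta)^\alpha$-flat for $u-c$. By (5) and (11),

$$\mu_{u,c}\big(Q\cap\{\ell^\alpha\le|\nabla u|<(2\ell)^\alpha\}\big)\le C\ell^{s-\sigma}(r/\ell)^{N-\kappa}\ell^{N-s}=Cr^{N-\kappa}\ell^{\kappa-\sigma}.$$

As $\kappa>\sigma$, summing over $\ell/2,\ell/4,\dots$ gives the first inequality in (10). By (11) with $\ell=r$, the part of $Q$ where $|\nabla u|\ge r^\alpha$ has $\mu_{u,c}$-measure at most $Cr^{N-s}\le Cr^{N-\sigma}$. The second inequality follows. ■

## 4. Critical points for almost every load

Let $\psi$ be admissible and $u=\psi+v$ with $v\in C^{1,\gamma}(\overline\Omega)$. By Proposition 3.3, all level sets of $u$ have measure zero. Since $\beta$ has at most countably many jumps, $\beta(u)$ is single-valued almost everywhere. Writing $\mathrm d\beta$ for the positive measure $j''$, we define

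$$T(v)=G\,\beta(\psi+v),\qquad\mu_u=\int_{\mathbf R}\mu_{u,c}\,\mathrm d\beta(c),\qquad K_uw=G(w\mu_u).$$

If $\beta$ is of class $C^1$, then $\mu_u=\beta'(u)\,dx$. In general, (10) shows that $[\mu_u]$ is bounded for $v\in B_A$. In particular $K_u$ is a compact operator on $X$.

**PROPOSITION 4.1** *Let $\psi$ be admissible, let $v$ and $v+w$ belong to $B_A$, and put $u=\psi+v$. With constants independent of $v$, $w$ and $n$, the following assertions hold.*

1. *$[\beta(u+w)-\beta(u)]\le C\|w\|$.*
2. *If $\|u\|\le M$, $\varepsilon_n(M)\le1$ and $p\in\beta_n(u)$ a.e., then $[p-\beta(u)]\le C\varepsilon_n(M)$.*
3. *For fixed $v$, one has $T(v+w)=T(v)+K_uw+o(\|w\|)$ in $X$ as $\|w\|\to0$. The same holds with $R$ in place of $G$.*

**Proof.** Put $\delta=\|w\|$. There is a bounded interval $I$, depending only on $\psi$ and $A$, such that almost everywhere

$$\beta(u+w)-\beta(u)=\int_I\big(\mathbf 1_{\{u+w>c\}}-\mathbf 1_{\{u>c\}}\big)\,\mathrm d\beta(c).\tag{12}$$

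The integrand vanishes unless $|u-c|\le\delta$. The critical set of $u$ has measure zero, so the coarea formula gives, for every Borel set $E\subset\Omega$,

$$\int_E|\beta(u+w)-\beta(u)|\,dx\le2\delta\ \mathrm d\beta(I)\,\sup_c\mu_{u,c}(E).\tag{13}$$

Together with (10), this proves 1.

For 2., put $\varepsilon=\varepsilon_n(M)$. Then $\beta(u-\varepsilon)-\varepsilon\le p\le\beta(u+\varepsilon)+\varepsilon$ almost everywhere, and we apply 1. in $B_{A+1}$.

For 3., consider the measures

$$\nu_w=\delta^{-1}\big(\beta(u+w)-\beta(u)-w\mu_u\big).$$

They are bounded in $\mathcal M$. By Proposition 2.4, it is enough to prove that $\nu_w\to0$ vaguely.

Let $\varphi\in C_c(\Omega)$ and let $\ell$ be small and dyadic. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is compactly supported in $\{\nabla u\ne0\}$, $\varphi_2$ vanishes outside $\{|\nabla u|<\ell^\alpha\}$, and $|\varphi_2|\le|\varphi|$. By (10) and (13),

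$$\Big|\int\varphi_2\,\mathrm d\nu_w\Big|\le C_\varphi\,\ell^{\kappa-\sigma}.$$

To treat $\varphi_1$, we may assume by a partition of unity that it is supported in a small cube, on whose double we have, say, $\partial_Nu\ge c_0>0$. Note that $\|\nabla w\|\to0$ as $\delta\to0$, because $w\in B_{2A}$.

Fix $c$ and $x'=(x_1,\dots,x_{N-1})$. The corresponding line contributes only if $|u-c|\le\delta$ at one of its points in $\operatorname{supp}\varphi_1$. In that case, for small $\delta$, the equations $u=c$ and $u+w=c$ have unique solutions $x_N=y_0$ and $x_N=y_1$ on the line within the doubled cube. By the mean value theorem,

$$y_0-y_1=\frac{w(x',y_0)}{\partial_N(u+w)(x',\bar y)}$$

for some $\bar y$ between them. Hence, uniformly in $x'$ and $c$,

$$\int\varphi_1\big(\mathbf 1_{\{u+w>c\}}-\mathbf 1_{\{u>c\}}\big)dx_N=\int_{y_1}^{y_0}\varphi_1\,dx_N=\frac{\varphi_1w}{\partial_Nu}(x',y_0)+o(\delta).$$

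Integrating with respect to $dx'\,\mathrm d\beta(c)$ and using (12), we get $\int\varphi_1\,\mathrm d\nu_w\to0$. We conclude by letting $\ell\to0$. ■

**DEFINITION 4.2**

1. *A solution $u$ of (P) is nondegenerate if $\{\nabla u=0\}$ has measure zero, $\mu_u\in\mathcal M$, and $w=0$ is the only solution in $X$ of the linearized equation $-\Delta w=w\mu_u$.*
2. *A load is regular for $\beta$ if its potential is admissible and all solutions of (P) are nondegenerate.*

The linearized equation is equivalent to $w=K_uw$. At a nondegenerate solution, $\beta(u)$ is single-valued almost everywhere. Thus $u$ solves the equation $-\Delta u=\tilde\beta(u)+k$ for every selection $\tilde\beta$ of $\beta$.

The main result is the following.

**THEOREM 4.3** *Let $N\ge2$ and $0<\alpha<1$, and let $\beta$ be a maximal monotone graph on $\mathbf R$ with at most linear growth. Then almost every load $k=-\Delta\psi$, $\psi\in Y_\alpha$, is regular for $\beta$.*

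**Proof.** We first check measurability. Consider the triples $(\psi,u,w)\in Y_\alpha\times C^1(\overline\Omega)\times X$ such that $\psi$ is admissible, $u$ solves (P), and $w\neq0$ solves the linearized equation. They form a Borel set. Indeed, the equations can be tested against countably many functions, and $(u,\varphi)\mapsto\int\varphi\,\mathrm d\mu_u$ is lower semicontinuous for continuous $\varphi\ge0$. The projection of this set on $Y_\alpha$ is analytic, hence universally measurable. This also justifies the uses of Fubini's theorem below.

Choose $b_i>0$ with $\sum b_i\|e_i\|_{C^{1,\gamma}}\le1$. Put $\Theta=\sum b_i\theta_ie_i$, where the $\theta_i$ are uniform in $[-1,1]$, independent of each other and of $\Psi$. We take $\Xi=\Psi+\Theta$ in Definition 2.1. By Proposition 3.2, it suffices to fix an admissible $\psi$ and to prove that $\psi+\Theta$ is almost surely the potential of a regular load.

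Every solution is bounded, so it is enough to treat those with $\|u\|<M$, for each integer $M$. After modifying $\beta$ outside $(-M,M)$, we may assume that $\beta$ is bounded.

Define $T$ with the potential $\psi$. The solutions for the potential $\psi+\Theta$ are the functions $u=\psi+v$ with

$$v-T(v)=\Theta.\tag{14}$$

The operators $P$ of Proposition 2.4 commute with $G$ and have norm at most $2$ on $L^\infty$. Hence there is $A_0$, independent of $P$ and $v$, such that $PT(v)$ and $(I-P)T(v)$ belong to $B_{A_0}$. Put $A=2A_0+3$. By Propositions 2.4 and 4.1, we can choose $P$ so that, for all $v,v'\in B_A$,

$$\|(I-P)(T(v)-T(v'))\|\le\tfrac12\|v-v'\|,\qquad\|(I-P)K_{\psi+v}\|\le\tfrac12.$$

Let $E=\operatorname{span}(e_1,\dots,e_m)$ contain the range of $P$. Write $\Theta=\Theta'+\Theta''$, where $\Theta'$ is the sum of the first $m$ terms, and fix $\Theta''$. Put

$$U=\{y\in E:\ \|y\|_{C^{1,\gamma}}<A_0+2\}.$$

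For $y\in U$, the map $v\mapsto y+\Theta''+(I-P)T(v)$ is a contraction of $B_A\cap X$ for the supremum norm. Its fixed point $V(y)$ is a Lipschitz function of $y$. Therefore

$$\Phi:U\to E,\qquad\Phi(y)=y-PT(V(y)),$$

is Lipschitz. By Proposition 4.1, $V$ and $\Phi$ are differentiable. With $K=K_{\psi+V(y)}$, their derivatives are

$$V'(y)z=\big(I-(I-P)K\big)^{-1}z,\qquad\Phi'(y)z=z-PKV'(y)z.$$

By the area formula, the image under $\Phi$ of $\{\det\Phi'=0\}$ is Lebesgue null in $E$. Since $\Theta'$ has a density on $E$, it almost surely lies outside this image.

Suppose that it does, and let $v$ solve (14). Then $y=\Theta'+PT(v)$ belongs to $U$, $v=V(y)$ and $\Phi(y)=\Theta'$. So $\Phi'(y)$ is invertible.

Let $w=Kw$, and put $z=Pw$. Then $(I-(I-P)K)w=z$, that is, $V'(y)z=w$. Consequently $\Phi'(y)z=z-PKw=0$. It follows that $z=0$, and then $w=0$. ■

For regular loads, the stability theorem of Yassine, Alaa and Elhilali Alaoui (2001) has a quantitative converse.

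**THEOREM 4.4** *Assume (1), and let the load be regular for $\beta$.*

1. *Every bounded subset of $L^2(\Omega)$ contains finitely many solutions of (P). If $a<\lambda_1$, then (P) has finitely many solutions.*
2. *Let $u$ be a solution of (P), and put $\varepsilon_n=\varepsilon_n(\|u\|+1)$. For all large $n$, the problem $(\mathrm P_n)$ has a solution $\bar u_n$ with $\|\bar u_n-u\|\le C\varepsilon_n$.*

**Proof.** Let $u=\psi+v$ be a solution and $K=K_u$. By the Fredholm alternative, $I-K$ is invertible on $X$. By Proposition 4.1, $v$ is then isolated among the fixed points of $T$ in any $B_A$. These fixed points form a compact set, so 1. follows from Lemma 2.2.

To prove 2., choose $P$ with $\|(I-P)K\|\,\|(I-K)^{-1}\|\le1/4$. Then $J=(I-PK)^{-1}$ exists, and

$$\|J(I-P)K\|\le\tfrac13,\qquad J=I+PKJ.$$

Let $T_n(v')=\{Gp:\ p\in\beta_n(\psi+v')\text{ a.e.}\}$. Choose $A$ such that $B_{A-1}$ contains $v$ and all the sets $T_n(v')$ with $\|v'-v\|\le1$. For $\rho\le1$, consider the compact convex set

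$$\mathcal C=\{v'\in B_A\cap X:\ \|v'-v\|\le\rho\}$$

and, on it, the map

$$\mathcal N(v')=\{v'-J(v'-z):\ z\in T_n(v')\}.$$

This map has nonempty convex values and a closed graph.

Let $v'=v+w\in\mathcal C$ and $z\in T_n(v')$. Proposition 4.1 gives $z=v+Kw+o(\rho)+O(\varepsilon_n)$. Hence

$$v'-J(v'-z)-v=J(I-P)Kw+o(\rho)+O(\varepsilon_n).$$

For small $\rho$, the right-hand side has norm at most $\rho/2+C_1\varepsilon_n$. We take $\rho=2C_1\varepsilon_n$.

We also have $v'-J(v'-z)=z-PKJ(v'-z)$. The last term lies in a fixed finite-dimensional space of smooth functions and is $O(\varepsilon_n)$. It therefore belongs to $B_1$ for large $n$.

Thus $\mathcal N$ maps $\mathcal C$ into itself. By the Kakutani–Fan theorem, it has a fixed point $v'$. This means that $v'\in T_n(v')$, and we take $\bar u_n=\psi+v'$. ■

## 5. Algorithm

Let the load be regular. The exact iteration is the map

$$S(v)=R\big(\lambda^{-1}v+\beta(\psi+v)\big),$$

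which has the same fixed points as $T$. At a solution $u=\psi+v$, its derivative in the sense of Proposition 4.1 is the compact operator

$$L_uw=R(w\nu),\qquad\nu=\mu_u+\lambda^{-1}dx.$$

**LEMMA 5.1** *If $u$ is nondegenerate, the spectrum of $L_u$ does not meet the unit circle.*

**Proof.** By compactness, we only have to exclude eigenvalues. Suppose that $L_uw=\zeta w$, with $|\zeta|=1$ and $w\ne0$ in the complexification of $X$.

We first show that $w\in L^1(\nu)$. Write $\nu=\nu_1+\nu_2$, where $\nu_2$ is the restriction of $\nu$ to $\{d<\rho\}$. Then $\nu_1$ is finite and, by assertion 3. of Proposition 2.4, $\|R\nu_2\|\le1/2$ for small $\rho$.

The kernel of $R$ is positive and symmetric. Hence the operator $Hz=R(z\nu_2)$ has norm at most $1/2$ both on $X$ and on $L^1(\nu_2)$. The function $w_0=R(w\nu_1)$ satisfies

$$\int|w_0|\,\mathrm d\nu_2\le\int|w|\,R\nu_2\ \mathrm d\nu_1<\infty.$$

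Since $w=\sum_{i\ge0}\zeta^{-i-1}H^iw_0$, it follows that $w\in L^1(\nu)$.

As $R(|w|\nu)$ is bounded, Fubini's theorem now gives

$$\zeta\int|w|^2\,\mathrm d\nu=\int\overline w\,R(w\nu)\,\mathrm d\nu=\int_0^\infty e^{-t/\lambda}\,\big\|e^{t\Delta/2}(w\nu)\big\|_{L^2}^2\,dt\ge0.$$

Since $\int|w|^2\,\mathrm d\nu>0$, we get $\zeta=1$. Then $-\Delta w=w\mu_u$, which contradicts nondegeneracy. ■

**THEOREM 5.2** *Let $(u_n)_n$ be generated by (ALG), with any step $\lambda>0$ and any initial point. Suppose that:*

1. *the functions $j$ and $j_n$ satisfy (1);*
2. *the load is regular for $\beta$, as almost every load is by Theorem 4.3;*
3. *$(u_n)_n$ is bounded in $L^2(\Omega)$, which is automatic if $a<\lambda_1$.*

*Then the whole sequence converges in $C^1(\overline\Omega)$ to a nondegenerate solution $u$ of (P).*

*Moreover, there is $\vartheta\in(0,1)$ such that $\|u_n-u\|=O(\omega_n)$ for every positive sequence $(\omega_n)_n$ that satisfies $\varepsilon_n(\|u\|+1)=O(\omega_n)$ and $\vartheta\omega_n\le\omega_{n+1}\le\omega_n$ for large $n$. In particular, $\|u_n-u\|=O(\vartheta^n)$ if $j_n=j$, and $\|u_n-u\|=O(1/n)$ for the Yosida approximation.*

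**Proof.** *Convergence.* By Lemma 2.2, the functions $v_n=u_n-\psi$ eventually lie in a compact set $B_A\cap X$. By Proposition 4.1, $S$ is continuous on this set and $\|v_{n+1}-S(v_n)\|\to0$.

Up to a constant, $f(\psi+v)$ equals

$$F(v)=\tfrac12\int_\Omega|\nabla v|^2dx-\int_\Omega j(\psi+v)\,dx,$$

which is also continuous on $B_A\cap X$. The definition of the proximal point and the convexity of $j$ give

$$F(S(v))+\frac1{2\lambda}\|S(v)-v\|_{L^2}^2\le F(v).\tag{15}$$

Suppose that $\liminf F(v_n)<c<\limsup F(v_n)$. Then $F(v_n)\le c<F(v_{n+1})$ for infinitely many $n$. Along a subsequence of these indices, $v_n\to z$ and $v_{n+1}\to S(z)$, so that $F(z)\le c\le F(S(z))$. By (15), $S(z)=z$ and $F(z)=c$. This would hold for a whole interval of values $c$, contradicting Theorem 4.4. Hence $(F(v_n))_n$ converges.

Every cluster point $z$ now satisfies $F(S(z))=F(z)$, and is a fixed point by (15). It follows that $\|v_{n+1}-v_n\|\to0$ and that the set of cluster points is finite. Therefore $(v_n)_n$ converges to some $v$, uniformly and hence in $C^1$.

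*Rate.* Put $u=\psi+v$, $w_n=v_n-v$ and $\varepsilon_n=\varepsilon_n(\|u\|+1)$. By Proposition 4.1,

$$w_{n+1}=L_uw_n+r_n,\qquad\|r_n\|\le\eta_n\|w_n\|+C\varepsilon_n,\qquad\eta_n\to0.$$

By Lemma 5.1, $X$ is the direct sum of the stable and unstable spectral subspaces of $L_u$. Solve the recurrence forwards on the first. Solve it backwards on the second, using that $(w_n)_n$ is bounded. We obtain $\vartheta_0\in(0,1)$ and $C$, independent of $n_0$, such that

$$\|w_n\|\le C\vartheta_0^{\,n-n_0}\|w_{n_0}\|+C\sum_{i\ge n_0}\vartheta_0^{\,|n-i|}\|r_i\|\qquad(n\ge n_0).\tag{16}$$

Fix $\vartheta\in(\vartheta_0,1)$ and let $(\omega_n)_n$ be as in the statement. For $n\ge n_0$ with $n_0$ large, and for every $\delta\ge0$,

$$\sum_{i\ge n_0}\vartheta_0^{\,|n-i|}(\omega_i+\delta)\le C(\omega_n+\delta),\qquad\vartheta_0^{\,n-n_0}\le\omega_n/\omega_{n_0}.$$

For $\delta>0$, the number $M_\delta=\sup_{n\ge n_0}\|w_n\|/(\omega_n+\delta)$ is finite. Fix $n_0$ so that $\sup_{i\ge n_0}\eta_i$ is small enough. Then (16) gives $M_\delta\le C'+M_\delta/2$, with $C'$ independent of $\delta$. Letting $\delta\to0$, we get $\|w_n\|\le2C'\omega_n$. ■

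**REMARK 5.3** The sequence $(j_n)_n$ need not be monotone, and the errors $\varepsilon_n$ need not be summable.

The order $1/n$ cannot be improved for the Yosida approximation. Take $\beta(r)=ar$ with $0<a<\lambda_1$, and $k\ne0$. Then $w_n=u_n-u$ satisfies

$$\lambda^{-1}(w_{n+1}-w_n)-\Delta w_{n+1}-aw_n=-\frac{a^2}{n+a}\,u_n.$$

Testing with an eigenfunction that is not orthogonal to $u$ excludes $\|w_n\|=o(1/n)$.

## 6. Bounded loads

The restriction $\alpha<1$ in Theorem 4.3 is necessary.

**REMARK 6.1** Let $j(r)=|r|$. For every $k$ with $\|k\|<1$, the function $u=0$ solves (P), with $p=-k$. This solution is degenerate, and $\beta(u)$ is multivalued at every point. These loads form a nonempty open set in $L^\infty$, and also for the $C^{1,1}$ norm of the potential. So Theorem 4.3 is false for $\alpha=1$. Whether it holds for almost every $k\in L^2(\Omega)$ is not decided here.

For bounded loads, a weaker form of generic convergence survives. The exceptional set may depend on the initial point, and we obtain no rate. On the other hand, one scalar parameter suffices, and $j$ may depend measurably on $x$, as in Yassine, Alaa and Elhilali Alaoui (2001). The argument adapts the ordering of limit sets of Hirsch (1988).

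**THEOREM 6.2** *Let $j(x,r)$ be measurable in $x$ and convex in $r$, with $0\le j(x,r)\le cr^2$ and $2c<\lambda_1$. Put $\beta(x,\cdot)=\partial j(x,\cdot)$, and let $j_n(x,\cdot)$ be the Yosida approximation. Fix $k\in L^\infty(\Omega)$ and $u_1\in L^2(\Omega)$. Let $(u_n^t)_n$ be generated by (ALG) from $u_1$, with the load $k+t$.*

*Then, for all but countably many $t\in\mathbf R$, the sequence $(u^t_n)_n$ converges in $C^1(\overline\Omega)$ to a solution $u^t$ of $-\Delta u\in\beta(x,u)+k+t$, and $\beta(x,u^t(x))$ is a single point for almost every $x$.*

**Proof.** Fix $t$. By convexity and the growth condition, $p_n^t=\partial_rj_n(x,u_n^t)$ satisfies

$$|p_n^t|\le4c|u_n^t|,\qquad p_n^t\in\beta\big(x,\,u_n^t-p_n^t/n\big).\tag{17}$$

Let $f_n$ be the D.C. function associated with $j_n$. The functions $f_n$ decrease to $f$, which is coercive in $H_0^1$. As in (15),

$$f_{n+1}(u_{n+1}^t)+\frac1{2\lambda}\|u_{n+1}^t-u_n^t\|_{L^2}^2\le f_n(u_n^t).$$

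So the sequence is bounded in $L^2$ and its increments tend to $0$. As in Lemma 2.2, it is eventually bounded in $C^{1,\gamma}$. By (17) and the strong-weak closedness of $\partial h$, its set $\omega(t)$ of $C^1$ cluster points consists of solutions.

Put $\zeta=R1$. By Hopf's lemma, $\zeta\ge c_0d$ for some $c_0>0$. Hence $|p_n^t|\le C_t\zeta$ for large $n$. Likewise, if functions in $X$ tend to $0$ in $C^1$, their quotients by $\zeta$ tend to $0$ uniformly.

Let $t'=t+\delta$ with $\delta>0$. The iteration

$$u_{n+1}^t=R\big(\lambda^{-1}u_n^t+p_n^t+k+t\big)$$

preserves order, so $u_n^{t'}\ge u_n^t+\delta\zeta$ for $n\ge2$.

Take $w\in\omega(t)$, and write $w=R(\lambda^{-1}w+p+k+t)$ with $p\in\beta(x,w)$. There are arbitrarily large $n$ for which

$$u_n^{t'}\ge w+\tfrac\delta2\,\zeta.\tag{18}$$

If (18) holds and $n$ is large enough, then $u_n^{t'}-p_n^{t'}/n>w$ in $\Omega$. By (17) and monotonicity, $p_n^{t'}\ge p$, and therefore $u_{n+1}^{t'}\ge w+\delta\zeta$. By induction, this inequality persists for all later indices. We have proved that

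$$w'\ge w+(t'-t)\zeta\qquad\text{for all }t<t',\ w\in\omega(t),\ w'\in\omega(t').\tag{19}$$

For each $x\in\Omega$, the convex hulls of the sets $\{w(x):w\in\omega(t)\}$ are thus pairwise disjoint intervals. Only countably many of them can have positive length. Letting $x$ range over a countable dense set, we find that $\omega(t)$ is a single point $u^t$ for all but countably many $t$.

For two such values $t<t'$, (19) gives $\max\beta(x,u^t)\le\min\beta(x,u^{t'})$ almost everywhere. So the intervals

$$\Big[\int_\Omega\min\beta(x,u^t)\,dx,\ \int_\Omega\max\beta(x,u^t)\,dx\Big]$$

have pairwise disjoint interiors. All but countably many of them reduce to a point, which proves the last assertion. ■
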